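# Acyclicity Breaks the Jury Theorem: How Many Experts Does a Causal Ensemble Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble causal discovery relies on a jury theorem: when independent experts vote on an edge, the error falls exponentially with their number. The final answer, however, must be a directed acyclic graph (DAG). We show that this requirement can cancel the whole benefit of voting. Using the Unique Games Theorem, we prove that unless NP ⊆ P/poly, no polynomial-time rule that outputs a DAG is guaranteed any fixed relative improvement over a single expert, however large a constant number of experts it consults. This holds for sparse true graphs and for independent, identically distributed experts who report DAGs and are 99% accurate on every pair of nodes. If either acyclicity or efficiency is dropped, the error decays exponentially. On $d$ nodes, $O(\log\log d)$ experts restore the decay in polynomial time, and $o(\log\log d)$ would break a long-standing approximation barrier. We also prove two unconditional limits. Rules that keep unanimous edges need $\Theta(\log d)$ experts, and every acyclic rule needs $\Omega(\log d)$ experts to improve the structural intervention distance.

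## 1 Introduction

Causal discovery algorithms often disagree on the same data, so it is natural to let them vote. Vo, Li & Gong (2026) gave this practice a probabilistic foundation. They treat the algorithms as independent noisy experts and bound the error of Bayes voting by a quantity that decays exponentially with the number of experts. Voting over whole graphs is intractable, so they vote on each pair of nodes separately. If the result has cycles, they suggest pruning low-confidence edges.

This last step is harmless when every pair is decided correctly, which takes on the order of $\log d$ experts in general. With fewer experts, a small fraction of the pairs is decided wrongly. Some DAG is still very close to the voted graph, since the true graph is one. The question is whether an ensemble can find such a DAG, and so keep what it gained by voting.

There are reasons to expect that it can. Each expert supplies a DAG that is already close to the truth. Their errors are independent, and independent noise makes related ordering problems tractable (Braverman & Mossel, 2008; Makarychev et al., 2013). Known hardness results concern adversarial graphs or the exact computation of a median, and neither kind rules out approaching the truth. Appendix A reviews this work.

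**Contributions.** We answer the question negatively. For any constant number of experts, no efficient acyclic rule has a better worst-case guarantee than copying one expert (Theorem 1). We then locate the ensemble size at which voting starts to help. It is $O(\log\log d)$ for efficient rules, with a converse (Theorem 2). It is $\Theta(\log d)$ for rules that keep unanimous edges (Proposition 2). For interventional accuracy it is $\Omega(\log d)$, whatever the running time (Theorem 3).

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. Graphs have $d$ nodes, and each pair of nodes is in one of three states: $u\to v$, $v\to u$, or no edge. A *feedback arc set* is a set of edges whose deletion leaves a DAG.

**Juries.** A *jury* consists of a true DAG $G$, with edge set $E$, and $n$ random DAGs $\tilde G_1,\dots,\tilde G_n$, the experts' reports. Fix $q\in(0,1/2)$. All juries in this paper satisfy the following two requirements.

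**Assumption 1 (Independence).** *The reports are mutually independent.*

**Condition 1 (Competence).** *Each expert gives each pair its true state with probability at least $1-q$.*

As in the graph-level model of Vo et al. (2026), the errors within one report may depend on each other.

**Rules and errors.** An *acyclic rule* is a possibly randomized map from the reports to a DAG $\hat G$. It may be designed with knowledge of $n$ and $q$.

The structural Hamming distance $\mathrm{SHD}(\hat G)$ counts the pairs whose state differs from that in $G$. It is at least $\mathrm{miss}(\hat G)$, the number of directed edges of $G$ absent from $\hat G$. The structural intervention distance $\mathrm{SID}(\hat G)$ counts the ordered pairs $(u,v)$ for which adjusting for the parents of $u$ in $\hat G$ can give the wrong effect of $u$ on $v$ (Peters & Bühlmann, 2015). Our baseline is the error of copying a randomly chosen expert,

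$$\Delta=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{SHD}(\tilde G_i).$$

**Unique games.** A unique game is a left-regular bipartite graph with a bijection $\pi_{uv}:[R]\to[R]$ on each edge $(u,v)$. Its *value* is the largest fraction of edges on which a labelling $\lambda$ satisfies $\pi_{uv}(\lambda(v))=\lambda(u)$.

**Fact 1 (Unique Games Theorem).** *For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.*

This is the conjecture of Khot (2002), in its standard regular form (Khot & Regev, 2008). A proof appears in the preprint OpenAI (2026). Only Theorem 1 uses it, and a reader who prefers not to rely on that preprint may read Theorem 1 as conditional on the conjecture.

## 3 Acyclic Aggregation in Polynomial Time

### 3.1 What Edge-wise Voting Achieves

Let $G_{\rm maj}$ contain the directed edges reported by more than half of the experts, and put $\theta=2\sqrt{q(1-q)}<1$. We begin with a standard benchmark.

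**Proposition 1 (Edge-wise Jury Theorem).** *For $n\ge2$,*

$$\mathbb E\,\mathrm{SHD}(G_{\rm maj})\le4\theta^{n-2}\Delta\qquad\text{and}\qquad\mathbb P(G_{\rm maj}\ne G)\le d^2\theta^n.$$

*Deleting from $G_{\rm maj}$ a feedback arc set of at most $\alpha$ times the minimum size gives a DAG with expected SHD at most $4(1+\alpha)\theta^{n-2}\Delta$.*

See Appendix B.1 for the proof. The error therefore decays exponentially, uniformly in $d$, if we allow cycles. It also does so if we allow enough time to take $\alpha=1$.

### 3.2 No Constant Number of Experts Suffices

**Theorem 1 (Failure of the Jury Theorem for DAGs).** *Let $q=1/(2K)$ for an integer $K\ge2$, and fix $n\ge1$ and $\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every polynomial-time acyclic rule there are arbitrarily large graphs $G$, and juries of $n$ identically distributed experts on them, such that:*

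*(i) $G$ has at most $2d$ edges;*

*(ii) each expert misses each true edge with probability exactly $q$, and $q|E|\le\Delta\le(1+\eta)q|E|$;*

*(iii) the output satisfies $\mathbb E\,\mathrm{SHD}(\hat G)\ge\mathbb E\,\mathrm{miss}(\hat G)>(1-\eta)\Delta$.*

The proof occupies Appendices B.2–B.4. The bound is tight, because copying an expert achieves $\Delta$. Since $K$ can be arbitrarily large, no level of competence escapes it.

For example, take one hundred experts who are 99% accurate. An exponential-time rule outputs a DAG with expected error below $10^{-60}\Delta$, yet every polynomial-time rule has expected error above $0.99\Delta$ on some jury. The bound counts only missed edges, so it also applies to rules that output just a causal order, viewed as a complete DAG.

**Idea of the proof.** Worst-case hardness of removing cycles does not transfer directly. Giving every expert the same false edges violates competence, and making the experts err together violates independence. When a false edge fools each expert with probability $q$, every such edge that fools all $n$ comes with about $q^{-n}$ others that fool only some. A reduction must produce those other errors without knowing the truth.

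We therefore combine $N\approx q^{-n}$ hard instances. Each contributes a block of false edges, and each expert overlooks each block independently. With high probability, some block is overlooked by everyone. The reports can then be simulated from solutions of the *other* instances, which a circuit may store.

Placing the instances side by side would dilute the hardness by a factor of $N$. The main construction puts them all on the same edges. A node's position in the true order is a sum of $N$ hidden potentials, and the advance along an edge is split into $N$ random shares. Any $N-1$ shares reveal almost nothing about the sign of their sum. As a result, one unsolved instance keeps the whole graph hard.

### 3.3 Recovery with log log d Experts

**Theorem 2 (Ensemble Size for Efficient Rules).** *Fix $q$ and $\eta\in(0,1)$.*

*(i) There is a polynomial-time acyclic rule with*

$$\mathbb E\,\mathrm{SHD}(\hat G)\le O(\log d\,\log\log d)\,\theta^{n-2}\Delta\qquad(n\ge2).$$

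*In particular, $O(\log\log d)$ experts suffice for error $(1-\eta)\Delta$.*

*(ii) Suppose that a polynomial-time acyclic rule achieves $\mathbb E\,\mathrm{SHD}(\hat G)\le(1-\eta)\Delta$ on all juries of $n(d)=o(\log\log d)$ experts. Then minimum feedback arc set, on inputs of length $s$, can be approximated within a factor $(\log s)^{o(1)}$ by circuits of size $2^{O(\log^2s)}$.*

See Appendix B.5 for the proof. Part (i) is Proposition 1 combined with the approximation algorithm of Seymour (1995) and Even et al. (1998). Part (ii) shows that the independence and acyclicity of the reports offer no shortcut. Using asymptotically fewer experts would give an approximation for arbitrary digraphs far better than that algorithm's.

## 4 Limits That Do Not Depend on Running Time

**Pruning by confidence.** A rule *respects unanimity* if it keeps every edge that all experts report. These edges always form a DAG. Hence deleting the least supported edges until no cycle remains respects unanimity, as does inserting edges greedily by support. This covers the pruning procedure of Wu et al. (2026). It also covers the pruning suggested by Vo et al. (2026) whenever unanimous edges receive the highest confidence.

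**Proposition 2 (Cost of Unanimity).** *Fix $q$ and $\eta\in(0,1)$. For every $n$ there is a jury on $O(q^{-n})$ nodes on which every acyclic rule that respects unanimity has $\mathbb E\,\mathrm{SHD}(\hat G)>(1-\eta)\Delta$. Conversely, such a rule can achieve $(1-\eta)\Delta$ with $O(\log d)$ experts.*

See Appendix B.6 for the proof.

**Interventional accuracy.** For SHD, unlimited computation restores the jury theorem. For causal effects it does not.

**Theorem 3 (Failure for Interventions).** *Let $K=\lceil2/q\rceil$ and $d=3h$. For every $n$ and every acyclic rule, there is a jury of $n$ identically distributed experts on $d$ nodes with*

$$\mathbb E\,\mathrm{SID}(\tilde G_i)=\frac{h(h+1)}K,\qquad\mathbb E\,\mathrm{SID}(\hat G)\ge\Big(1-\sqrt{K^{n+1}/h}\Big)\frac{h(h+1)}K.$$

*On the same jury, adjusting for the parent sets of the possibly cyclic graph $G_{\rm maj}$ errs on at most $\theta^nh(h+1)$ pairs in expectation.*

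See Appendix B.7 for the proof. Here each expert is wrong on a constant fraction of all interventional queries. For any fixed $c<1$, no acyclic rule reduces that fraction asymptotically while $n\le c\log d/\log K$. The order $\log d$ is tight, since by Proposition 1, $O(\log d)$ experts recover $G$ exactly with high probability.

## 5 Results and Discussion

The table gives the number of experts needed to halve a single expert's error on every jury, for fixed $q$.

| Rule | Error | Number of experts |
|---|---|---|
| Cycles allowed, polynomial time | SHD | $O(1)$ |
| Acyclic, unlimited time | SHD | $O(1)$ |
| Acyclic, polynomial time | SHD | $O(\log\log d)$; unbounded unless NP ⊆ P/poly |
| Acyclic, respects unanimity | SHD | $\Theta(\log d)$ |
| Acyclic, unlimited time | SID | $\Omega(\log d)$ |

**Key takeaways.**

**(F1)** An error bound for single edges does not carry over to an efficiently computed DAG, however the votes are weighted.

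**(F2)** The method of removing cycles changes the required ensemble size exponentially. A good method must sometimes overrule a unanimous vote.

**(F3)** If the goal is to estimate effects, using the voted parent sets directly can be exponentially more accurate than using any DAG computed from the reports.

## 6 Limitations and Conclusion

Independence and competence make each edge reliable, but they do not let an efficient ensemble of constant size improve on its members' DAGs.

Our lower bounds are worst-case statements and do not predict performance on small benchmarks. In particular, Theorem 2(i) forces the hard graphs of Theorem 1 to be doubly exponentially large in $n$. Our rules see only the reported graphs, and returning to the data may help. The constructions use strongly dependent errors within each report.

Theorem 2(ii) is a reduction, so it does not by itself prove an $\Omega(\log\log d)$ lower bound. We also do not know whether P ≠ NP suffices for Theorem 1.

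# Appendix

## A Related Work

### A.1 Ensembles of Causal Graphs

Distance-based methods search for a central DAG (Wang & Peng, 2014; Malmi et al., 2015). Voting methods score the edges and then remove cycles (Vo et al., 2026; Wu et al., 2026). Sun et al. (2026) combine voting with a greedy feedback arc set heuristic and prove consistency with logarithmically many votes per edge. Our results concern smaller ensembles, where exact recovery is out of reach.

### A.2 Theory of Voting

Bradley et al. (2014) and Endriss & Grandi (2017) prove axiomatic impossibility theorems for graph aggregation. These constrain rules that decide each pair or edge separately, and they involve no ground truth. Theorems 1 and 3 impose no such axiom and concern accuracy. Caragiannis et al. (2013) study how many noisy rankings are needed to recover a true one.

Computing a Kemeny median exactly is hard (Bartholdi et al., 1989), even with three voters (Peters, 2026) or semi-random votes (Xia & Zheng, 2022). These results leave room for an efficient rule that comes close to the truth.

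### A.3 Feedback Arc Sets

The closest result is due to Guruswami et al. (2008). They show that it is unique-games-hard to keep appreciably more than half of the edges of a nearly acyclic digraph. Their digraphs are adversarial, whereas Theorem 1 concerns inputs produced by independent competent experts. Makarychev et al. (2013) give algorithms for models in which the noise is independent across edges. Theorem 1 shows that independence across experts is not enough.

Lemma 3 below adapts the reduction of Guruswami et al., including their bucketing and decoding steps. The use of many length scales goes back to Charikar et al. (2007). Lemma 2 is an averaging argument in the style of Ko (1983). The block juries and the two constructions that combine instances are, to our knowledge, new.

## B Proofs

### B.1 Proof for Proposition 1

Fix a pair, and let $\bar q\le q$ be the experts' average error probability on it. We may assume $\bar q>0$. The graph $G_{\rm maj}$ is wrong on this pair only if at least half of the experts are. By Markov's inequality, independence and the AM–GM inequality, this has probability at most $y^{-n/2}(1-\bar q+\bar qy)^n$ for every $y\ge1$. Taking $y=(1-\bar q)/\bar q$ gives

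$$\big(4\bar q(1-\bar q)\big)^{n/2}\le\min\{\theta^n,\ 4\bar q\,\theta^{n-2}\}.\tag{1}$$

Summing over pairs proves the first two bounds.

The edges of $G_{\rm maj}$ outside $G$ form a feedback arc set of size at most $\mathrm{SHD}(G_{\rm maj})$. The deletion therefore changes at most $\alpha\,\mathrm{SHD}(G_{\rm maj})$ pairs. ∎

### B.2 Block Juries

Given $n$, $q$ and $\eta$, put

$$N=\lceil q^{-n}\ln(4/\eta)\rceil,\qquad\beta=\frac{\eta}{4+4\ln(4/\eta)}.$$

A *block jury* is specified by:

- a digraph $H$ without loops or 2-cycles;
- edge sets $F_1,\dots,F_N$, called blocks, such that $G=H-\bigcup_kF_k$ is acyclic;
- a random feedback arc set $C$ of $H$ that contains each edge with probability at most $q$.

Each expert independently draws a copy of $C$. It also *overlooks* each block independently with probability $q$. It reports $H$ with its copy of $C$, and every block it did not overlook, deleted.

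The reports are independent, identically distributed DAGs. A true edge is missed only if it lies in $C$. A false edge is reported only if every block containing it is overlooked. Hence Condition 1 holds.

Let $O_j$ be the event that all experts overlook block $j$. Conditionally on $O_j$, the reports can be sampled without knowing $F_j$.

**Lemma 1.** *Some $O_j$ occurs with probability at least $1-\eta/4$. If $\Delta>0$ and a rule has $\mathbb E\,\mathrm{miss}(\hat G)\le(1-\eta)\Delta$, then*

$$\frac1N\sum_{j=1}^N\mathbb P\big(\mathrm{miss}(\hat G)\le(1-\eta/2)\Delta\ \big|\ O_j\big)\ge\beta.$$

*Proof.* The events $O_j$ are independent and have probability $q^n$, and $(1-q^n)^N\le\eta/4$. This proves the first claim.

Let $Y$ be the event $\mathrm{miss}(\hat G)\le(1-\eta/2)\Delta$. Markov's inequality gives $\mathbb P(Y)\ge\eta/2$, so $\sum_j\mathbb P(Y\cap O_j)\ge\eta/4$. Divide by $Nq^n\le1+\ln(4/\eta)$. ∎

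The next lemma turns an algorithm that needs help with $N-1$ instances into a circuit that needs none.

**Lemma 2.** *Let $\mathcal I$ be a set of instances of a search problem, each of length at most $s$ and each with a fixed hint. Consider a randomized algorithm that receives $j\in[N]$, instances $x_1,\dots,x_N$, and the hints of the $x_k$ with $k\ne j$. Suppose that, for every tuple in $\mathcal I^N$ and uniform $j$, it solves $x_j$ with probability at least $\beta$. Let $t_0$ bound its input length, its running time and the time to check a solution. Then a circuit of size $\mathrm{poly}(t_0,s,1/\beta)$ solves every instance in $\mathcal I$.*

*Proof.* Let $\mathcal I'\subseteq\mathcal I$ be nonempty, and draw the $x_k$ independently and uniformly from $\mathcal I'$. By averaging, we can fix $j$, the other instances with their hints, and the random choices, so that the algorithm solves at least a $\beta$ fraction of the instances $x_j\in\mathcal I'$.

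Start with $\mathcal I'=\mathcal I$, remove the solved instances, and repeat. None remains after $O(s/\beta)$ rounds. The circuit runs all these hard-wired algorithms and checks their outputs. ∎

### B.3 A Hard Ordering Problem with Shifts

A *shift system modulo $m$* consists of a finite set $W$, an action $w\mapsto w+a$ of $\mathbb Z_m$ on $W$, and a multiset $\mathcal E$ of pairs in $W\times W$. Below, $(w,w')$ is a uniform element of $\mathcal E$.

An *$\varepsilon$-potential* is a map $p:W\to\mathbb Z_m$ such that:

- $p(x+a)=p(x)+a$ for all $x\in W$ and $a\in\mathbb Z_m$;
- $p(w)$ is uniform on $\mathbb Z_m$;
- $\mathbb P(p(w')\ne p(w))\le\varepsilon$.

For an integer $M\ge2$, let $\mu$ be the distribution on $\{\pm1,\dots,\pm M\}$ with $\mu(\ell)$ proportional to $1/|\ell|$. For injective $f,g:W\to\mathbb R$, and $\ell\sim\mu$ independent of $(w,w')$, define

$$\mathrm{adv}(f,g)=\mathbb E\big[\operatorname{sgn}(\ell)\,\operatorname{sgn}\big(g(w'+\ell)-f(w)\big)\big].$$

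**Lemma 3.** *For all rational $\varepsilon,\delta\in(0,1)$ there is an $M$ such that, for every fixed $m\ge2$, a polynomial-time reduction maps 3-CNF formulas to shift systems modulo $m$ with the following properties. If the formula is satisfiable, the system has an $\varepsilon$-potential. Otherwise, $\mathrm{adv}(f,g)\le\delta$ for all injective $f,g$.*

It matters that $M$ does not depend on $m$.

We use Fourier analysis on $\mathbb Z_m^R$ with the uniform measure. The operator $T_\rho$ resamples each coordinate with probability $1-\rho$. The influence $\mathrm{Inf}_i^{\le r}(\phi)$ is the sum of $|\hat\phi(\chi)|^2$ over the characters $\chi$ that involve coordinate $i$ and at most $r$ coordinates in all. Its square root is a seminorm bounded by the $L^2$ norm $\|\phi\|$, and $\sum_i\mathrm{Inf}_i^{\le r}(\phi)\le r\|\phi\|^2$.

The following is the Majority Is Stablest theorem (Mossel et al., 2010, Theorem 4.4), with the Gaussian stability bounded by hypercontractivity.

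**Fact 2.** *For all $m\ge2$, $\rho\in(0,1)$ and $\xi>0$ there are $r$ and $\tau\in(0,1)$, independent of $R$, with the following property. If $\phi:\mathbb Z_m^R\to[0,1]$ has $\mathrm{Inf}_i^{\le r}(\phi)<\tau$ for all $i$, then*

$$\|T_\rho\phi\|^2\le(\mathbb E\phi)^{2/(1+\rho^2)}+\xi.$$

*Proof of Lemma 3.* **Parameters.** Put $\rho=1-\varepsilon/2$ and $c=(1-\rho^2)/(1+\rho^2)$. Choose an integer $t$ with $(2/t)^c\le\delta^2/32$, and then $M$ with $5t/\ln M\le\delta/4$. Given $m$, take $r$ and $\tau$ from Fact 2 with $\xi=\delta^2/(32t)$. Apply Fact 1 with $\gamma\le\min\{\varepsilon/4,1/t\}$, also sufficiently small in terms of $\delta,r,\tau$.

**Construction.** Let $W$ consist of the pairs $(v,z)$, where $v$ is a right vertex of the game and $z\in\mathbb Z_m^R$. Set $(v,z)+a=(v,z+a\mathbf1)$.

To sample from $\mathcal E$, choose a uniform left vertex $u$ and two independent uniform edges $(u,v)$ and $(u,v')$ at it. Choose $z$ uniformly, and obtain $z'$ by resampling each coordinate with probability $1-\rho$. Output

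$$w=(v,z\circ\pi_{uv}),\qquad w'=(v',z'\circ\pi_{uv'}).$$

This distribution is uniform on a multiset of polynomial size.

**Completeness.** Let $\lambda$ satisfy a $1-\gamma$ fraction of the edges, and put $p(v,z)=z_{\lambda(v)}$. This map commutes with shifts, and $p(w)$ is uniform. If both sampled edges are satisfied and coordinate $\lambda(u)$ is not resampled, then $p(w)=p(w')$. This fails with probability at most $2\gamma+\varepsilon/2\le\varepsilon$.

**Soundness.** Suppose that the value is at most $\gamma$ but $\mathrm{adv}(f,g)>\delta$. A random labelling shows that $R\ge1/\gamma\ge t$.

Condition on $u$. Each value of $f(w)$ has probability at most $m^{-R}\le1/t$. We can therefore partition $\mathbb R$ into at most $t$ intervals $I_b$, each containing $f(w)$ with probability at most $2/t$. Define

$$\phi_b(z)=\mathbb P_v\big(f(v,z\circ\pi_{uv})\in I_b\big),\qquad\psi_b(z)=\mathbb P_v\big(g(v,z\circ\pi_{uv})\in I_b\big).$$

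Each family sums to $1$ pointwise. Hence $\sum_b\|\phi_b\|^2\le1$ and $\sum_b\|\psi_b\|^2\le1$.

Let $Q\psi(z)=\mathbb E_\ell[\operatorname{sgn}(\ell)\,\psi(z+\ell\mathbf1)]$. The characters diagonalize $Q$, and each eigenvalue has modulus

$$\Big|\sum_{\ell=1}^M\frac{\sin\ell\vartheta}{\ell}\Big|\Big/\sum_{\ell=1}^M\frac1\ell$$

for some $\vartheta\in[0,\pi]$. The numerator vanishes at $\vartheta=0$. For $\vartheta>0$, its terms with $\ell\le1/\vartheta$ contribute at most $1$, and the others contribute at most $\pi$ by summation by parts. Thus $\|Q\|\le5/\ln M$.

The outcomes in which $f(w)$ and $g(w'+\ell)$ lie in different intervals therefore contribute to the conditional advantage at most

$$\sum_{b\ne b'}|\langle T_\rho\phi_b,Q\psi_{b'}\rangle|\le\|Q\|\sum_b\|\phi_b\|\sum_{b'}\|\psi_{b'}\|\le t\|Q\|\le\delta/4.$$

Suppose that all the $\phi_b$ have all their influences below $\tau$. By Cauchy–Schwarz and Fact 2, the two values lie in the same interval with probability

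$$\mathbb E_\ell\sum_b\langle T_\rho\phi_b,\psi_b(\cdot+\ell\mathbf1)\rangle\le\Big(\sum_b\|T_\rho\phi_b\|^2\Big)^{1/2}\le\big((2/t)^c+t\xi\big)^{1/2}\le\delta/4.$$

The conditional advantage is then at most $\delta/2$.

It follows that at least a $\delta/2$ fraction of the vertices $u$ have some $b$ and $i$ with $\mathrm{Inf}_i^{\le r}(\phi_b)\ge\tau$. Give each such $u$ the label $i$. By convexity of influence, for at least a $\tau/2$ fraction of its edges $(u,v)$, coordinate $\pi_{uv}^{-1}(i)$ has influence at least $\tau/2$ on $\mathbf1[f(v,\cdot)\in I_b]$.

Let $\Lambda_v$ be the set of coordinates that have influence at least $\tau/2$ on $\mathbf1[f(v,\cdot)\in I]$ for *some* interval $I$. To bound its size, sort $\mathbb Z_m^R$ by $f(v,\cdot)$. Each such indicator describes a run of consecutive points. Round both ends of the run down to multiples of $\lceil\tau m^R/16\rceil$. This changes the indicator by at most $\sqrt{\tau/8}$ in norm and leaves $O(\tau^{-2})$ possible functions.

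Each coordinate of $\Lambda_v$ has influence at least $(\sqrt{\tau/2}-\sqrt{\tau/8})^2=\tau/8$ on one of these functions. Each function has at most $8r/\tau$ such coordinates. Hence $|\Lambda_v|=O(r/\tau^3)$.

Label each $v$ with a uniform element of $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. The expected fraction of satisfied edges is $\Omega(\delta\tau^4/r)$. This exceeds $\gamma$ when $\gamma$ is small enough, a contradiction. ∎

### B.4 Proof for Theorem 1

We may decrease $\eta$ so that it is rational. Suppose that a polynomial-time acyclic rule has $\mathbb E\,\mathrm{miss}(\hat G)\le(1-\eta)\Delta$ on all sufficiently large juries of identically distributed experts that satisfy (i) and (ii). We construct polynomial-size circuits for 3-SAT. Isolated nodes can be added to make any jury large enough.

**Parameters.** Take $N$ from Appendix B.2, and put $\varepsilon=\eta/(32N)$ and $\delta=\eta/5$. Take $M$ from Lemma 3, and then put

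$$B=\lceil16M/\eta\rceil,\qquad m=\lceil NB/\varepsilon\rceil.$$

All of these are constants.

**Splitting a step into shares.** Draw $\ell\sim\mu$ and, independently, draw $a_1,\dots,a_{N-1}$ independently and uniformly from $[B]$. Set $a_N=\ell-\sum_{k<N}a_k$. Then $\sum_ka_k=\ell$ and $|a_k|\le NB$. We claim that

$$\text{for each }j,\text{ the law of }\big((a_k)_{k\ne j},\ell\big)\text{ is within total variation }M/B\text{ of a product }\nu_j\otimes\mu.\tag{2}$$

For $j=N$ the law is exactly a product. For $j<N$, condition on $\ell$ and on $(a_k)_{k\ne j,N}$. Then $a_N$ is uniform on an interval of $B$ integers, and replacing $\ell$ by $0$ moves that interval by at most $M$. So we can take for $\nu_j$ the law obtained with $\ell=0$.

**The graph.** Take $N$ satisfiable formulas of length at most $s$. Let $(W_k,\mathcal E_k)$ be their shift systems, and let $p_k$ be $\varepsilon$-potentials, with values represented in $\{0,\dots,m-1\}$.

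The *main nodes* are the elements of $\{0,1\}\times W_1\times\dots\times W_N$. Each choice of pairs $(w_k,w'_k)\in\mathcal E_k$ and of shares $(a_k)$ gives a *link* between

$$x=(0,w_1,\dots,w_N)\qquad\text{and}\qquad y=(1,w'_1+a_1,\dots,w'_N+a_N).\tag{3}$$

The link points from $x$ to $y$ if $\ell>0$, and from $y$ to $x$ otherwise. We give the share vectors constant integer multiplicities, so that a uniform link has independent uniform pairs and shares distributed as above. Let $A$ be the number of links. Since $\mu$ is symmetric, exactly $A/2$ of them point in each direction.

Form $H$ by replacing each link with a directed path of $K$ edges through new nodes. This graph has polynomial size and is built without the potentials.

**The blocks.** Call a link *$k$-bad* if $p_k(w'_k)\ne p_k(w_k)$, or if the integer $p_k(w_k)+a_k$ lies outside $\{0,\dots,m-1\}$. The fraction of $k$-bad links is at most $\varepsilon+NB/m\le2\varepsilon$.

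Let $F_k$ consist of the first edges of the $k$-bad links. Computing $F_k$ requires $p_k$ and no other potential.

To see that $G=H-\bigcup_kF_k$ is acyclic, give each main node the integer height

$$\Psi(\cdot,w_1,\dots,w_N)=\sum_kp_k(w_k).$$

A link that is bad for no $k$ has $\Psi(y)-\Psi(x)=\sum_ka_k=\ell$. So it points towards greater height. A cycle of $G$ would consist of such links, which is impossible.

**The jury.** To draw $C$, choose one of the two directions and a position in $[K]$, both uniformly. Take the edge at that position on every link with that direction. Every cycle of $H$ uses links of both directions, so $C$ is a feedback arc set. It contains each edge with probability exactly $q$. This defines a block jury.

The graph $H$ has $KA$ edges and at least $(K-1)A$ nodes, which gives (i). Experts err only on edges of $H$, so

$$q|E|\le\Delta\le qKA=A/2.$$

Also $|E|\ge KA-2N\varepsilon A\ge(1-\eta/32)KA$. Together these give (ii).

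**Decoding.** Fix $j$, sample the reports conditionally on $O_j$, and run the rule. This does not require $p_j$. Suppose that

$$\mathrm{miss}(\hat G)\le(1-\eta/2)\Delta.\tag{4}$$

Let $o$ give the positions of the nodes in a topological order of $\hat G$. A link that points backwards in $o$ has an edge absent from $\hat G$. Unless the link is bad, that edge is a missed true edge. Links are edge-disjoint, so the fraction of backward links is at most $1/2-\eta/4+2N\varepsilon$. In the notation of (3),

$$\mathbb E\big[\operatorname{sgn}(\ell)\,\operatorname{sgn}(o(y)-o(x))\big]\ge\eta/2-4N\varepsilon=3\eta/8.$$

The quantity inside the expectation is defined for every integer vector $(a_k)$ and is bounded by $1$ in absolute value. Replace the law in (2) by $\nu_j\otimes\mu$, keeping $a_j=\ell-\sum_{k\ne j}a_k$. The expectation changes by at most $2M/B\le\eta/8$.

Hence there is a choice of $(w_k,w'_k,a_k)_{k\ne j}$ for which the conditional expectation is at least $\eta/4$. Under this conditioning, $(w_j,w'_j)$ and $\ell$ remain independent, with their original laws. Put $\sigma=\sum_{k\ne j}a_k$. Writing coordinate $j$ first, define for $w\in W_j$

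$$f(w)=o\big(0,\ w,\ (w_k)_{k\ne j}\big),\qquad g(w)=o\big(1,\ w-\sigma,\ (w'_k+a_k)_{k\ne j}\big).$$

Both functions are injective. Since $a_j=\ell-\sigma$, we have $o(x)=f(w_j)$ and $o(y)=g(w'_j+\ell)$. Therefore $\mathrm{adv}(f,g)\ge\eta/4$ in the $j$-th system. There are polynomially many choices to try, so such a pair can be found in polynomial time.

**Conclusion.** Let $\mathcal I$ be the set of satisfiable formulas of length at most $s$. The hint of a formula is a fixed $\varepsilon$-potential. A solution is a pair of injective functions with advantage at least $\eta/4$, which can be checked in polynomial time.

By Lemma 1, event (4) has probability at least $\beta$ for uniform $j$, for every tuple in $\mathcal I^N$. Lemma 2 now gives a polynomial-size circuit that finds a solution for every satisfiable formula. By Lemma 3, an unsatisfiable formula has no solution, because $\delta<\eta/4$. Checking the circuit's output therefore decides 3-SAT. ∎

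### B.5 Proof for Theorem 2

Minimum feedback arc set has a polynomial-time $O(\log d\log\log d)$-approximation (Even et al., 1998). Part (i) follows from Proposition 1.

For part (ii), put $d=2^{\lceil\log_2s\rceil^2}$ and $n=n(d)$. The number $N$ of Appendix B.2 is then $(\log s)^{o(1)}$. Put $\varepsilon=\eta/(4N)$ and $K=\lceil1/q\rceil$. By subdividing edges, we may assume that input digraphs have no loops, parallel edges or 2-cycles.

**An improvement problem.** An instance, of length $O(s)$, is a digraph $D$ with a nonempty feedback arc set $U$. A solution is a smaller feedback arc set. Let $\mathcal I$ contain the instances that have a feedback arc set $\Phi$ with $|\Phi|\le\varepsilon|U|$, and take one such $\Phi$ as the hint.

**The graph.** Given $N$ instances $(D_k,U_k)$ in $\mathcal I$, put $T=\prod_k|U_k|$. For each $x\in\prod_kU_k$, create a directed path of $K$ edges, called trunk $x$.

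For each $k$ and each choice of $(x_l)_{l\ne k}$, create a copy of $D_k$ on new nodes. In this copy, reroute each edge $x_k\in U_k$ through trunk $x$. That is, replace it with an edge from its tail to the start of the trunk and an edge from the end of the trunk to its head.

Call the result $H$. It has $s^{O(N)}\le d$ nodes for large $s$, and we pad it to $d$ nodes.

**The jury.** Let $C$ contain the edge at one uniformly chosen position on every trunk. Each $D_k-U_k$ is acyclic, so every cycle of $H$ traverses a trunk. Hence $C$ is a feedback arc set.

Let $F_k$ contain the edges of $\Phi_k$ in every copy of $D_k$, where a rerouted edge is represented by the edge entering its trunk. Then $|F_k|=|\Phi_k|\,T/|U_k|\le\varepsilon T$.

For $e\in U_k$, let $r_k(e)$ be the position of its head in a fixed topological order of $D_k-\Phi_k$. Suppose that a path of $G=H-\bigcup_kF_k$ leaves trunk $x$ and next enters trunk $x'$. In between it stays in one copy of some $D_k$, so $x$ and $x'$ agree outside coordinate $k$. It also traces a nonempty path of $D_k-\Phi_k$ from the head of $x_k$ to the head of $x'_k$. Thus $\sum_lr_l(x_l)$ strictly increases from trunk to trunk, and $G$ is acyclic.

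We obtain a block jury with $T\le\Delta\le T+N\varepsilon T=(1+\eta/4)T$.

**Decoding.** If (4) holds, the number of edges of $H$ absent from $\hat G$ is at most

$$(1-\eta/2)(1+\eta/4)T+\eta T/4<T.$$

The $T/|U_j|$ copies of $D_j$, together with their trunks, are edge-disjoint subdivisions of $D_j$. One of them therefore has fewer than $|U_j|$ absent edges. Since $\hat G$ is acyclic, these edges give a solution of $(D_j,U_j)$.

Lemmas 1 and 2 yield a circuit of size $\mathrm{poly}(d)$ that solves every instance in $\mathcal I$. Given $D$, start with $U$ equal to its whole edge set, and apply the circuit until $U$ is empty or no improvement is found. In the latter case $(D,U)\notin\mathcal I$. Either way, $|U|$ is at most $1/\varepsilon=(\log s)^{o(1)}$ times the optimum. ∎

### B.6 Proof for Proposition 2

Take $N$ from Appendix B.2, and put $T=\lceil N/\eta\rceil$ and $K=\lceil1/q\rceil$. Let $H$ consist of $T$ internally disjoint paths of $K$ edges from a node $u$ to a node $v$, and $N$ return routes $v\to c_k\to u$. Let $F_k=\{c_k\to u\}$. Let $C$ contain the edge at one uniformly chosen position on all $T$ paths.

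This block jury has $O(q^{-n})$ nodes, and $\Delta=T+qN\le(1+\eta/2)T$.

By Lemma 1, some return route is unanimous with probability at least $1-\eta/4$. An acyclic output that keeps this route must miss an edge on each of the $T$ paths. Its expected error is therefore at least $(1-\eta/4)T>(1-\eta)\Delta$.

For the converse, output $G_{\rm maj}$ if it is acyclic, and the unanimous edges otherwise. The error is zero when $G_{\rm maj}=G$, so it is always at most $d^2\,\mathrm{SHD}(G_{\rm maj})$. By Proposition 1, its expectation is at most $4d^2\theta^{n-2}\Delta$. ∎

### B.7 Proof for Theorem 3

**The jury.** Split the nodes into a set $X$ of size $2h$ and a set $Z$ of size $h$. The true graph consists of a directed perfect matching on $X$ and all edges from $X$ to $Z$.

Independently for each matching edge $u\to v$, an expert draws a uniform label $c(u)\in\mathbb Z_K$ and sets $c(v)=c(u)+1$. It reports all edges from $X$ to $Z$. Within $X$, it reports $x\to y$ whenever $c(y)=c(x)+1$ and $c(x)\ne K-1$.

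This report is acyclic. It misses each matching edge with probability $1/K$ and never reverses one. It joins an unmatched pair in $X$ with probability at most $2/K\le q$. Hence Condition 1 holds.

**From missed edges to SID.** We use the graphical criterion of Peters & Bühlmann (2015). Let $P$ be the estimated parent set of $x$.

- If $y\in P$, the pair $(x,y)$ is correct exactly when $y$ is not a descendant of $x$ in $G$.
- If $y\notin P$, it is correct exactly when two conditions hold in $G$. First, $P$ blocks every path between $x$ and $y$ that is not directed from $x$ to $y$. Second, $P$ contains neither a node other than $x$ on a directed path from $x$ to $y$, nor a descendant of such a node.

Suppose that an estimate misses the matching edge $u\to v$. Then $(v,u)$ is wrong. So is $(v,z)$ for every $z\in Z$: either the child $z$ is listed as a parent of $v$, or the path $v\leftarrow u\to z$ is open. Each missed matching edge therefore costs at least $h+1$ pairs.

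For a report, or for $G_{\rm maj}$, there are no other errors. Their parent sets contain no true descendants. A set of non-descendants that includes all true parents satisfies the criterion for every $y$. The remaining case is a node $v$ whose parent $u$ is missed, with $y\in X\setminus\{u,v\}$. Here $y$ is not a descendant of $v$, and every path between them is blocked by a collider in $Z$.

Hence $\mathbb E\,\mathrm{SID}(\tilde G_i)=h(h+1)/K$, and (1) gives the claim about $G_{\rm maj}$.

**The lower bound.** Choose the directed matching uniformly at random. The $n$ experts give each node of $X$ a label vector in $\mathbb Z_K^n$. Let $X_c$ be the set of nodes with vector $c$, and let $h_c$ be the number of matching edges whose tail lies in $X_c$. The heads of these edges lie in $X_{c+\mathbf1}$.

Condition on all label vectors, all counts $h_c$, and the rule's random choices. This fixes $\hat G$. The conditional law of the matching is invariant under permutations within each $X_c$. Let $\varphi_c$ be the fraction of pairs in $X_c\times X_{c+\mathbf1}$ that are not edges of $\hat G$, taken to be zero if there are no such pairs. The conditional expected number of missed matching edges is then $\sum_ch_c\varphi_c$.

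The map $c\mapsto c+\mathbf1$ splits $\mathbb Z_K^n$ into $K^{n-1}$ orbits of length $K$. Consider an orbit on which all $h_c$ are positive, and choose one uniform node from each of its classes. The DAG $\hat G$ must omit an edge of the cycle through these nodes. Taking expectations gives $\sum_c\varphi_c\ge1$ on the orbit. Every orbit therefore contributes at least the minimum of its counts $h_c$.

Each $h_c$ is binomial with mean $\bar h=h/K^n$ and variance at most $\bar h$. Hence, on each orbit,

$$\mathbb E\min_ch_c\ge\bar h-\Big(\sum_c\mathbb E(h_c-\bar h)^2\Big)^{1/2}\ge\bar h-\sqrt{K\bar h}.$$

Summing over orbits, the expected number of missed matching edges is at least

$$\frac hK\Big(1-\sqrt{K^{n+1}/h}\Big).$$

Some fixed matching attains at least this average. Multiplying by $h+1$ completes the proof. ∎
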